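# EXACT MINIMAX RISK AND SHARP ADAPTATION IN NONPARAMETRIC SIMULTANEOUS AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

We consider a random field on $\mathbb Z^d$ in which each variable is an unknown function $m$ of its $2d$ nearest neighbors plus an innovation. The function is assumed to be a contraction, to vanish outside the unit cube, and to have integer Sobolev smoothness $\beta\ge 3d+6$. The innovations are independent, with a smooth log-density and finite moments of all orders. We determine the local minimax $L_2$-risk, including its constant, uniformly over compact sets of such functions. One formula covers the whole passage from Pinsker's bound in dimension $2d$, which holds under sufficiently weak feedback, to a bound in dimension $2d-2$, which holds at every fixed $m\ne0$. For $d=1$ the latter is an explicit multiple of $n^{-1}\log n$. A single estimator attains the bound without knowledge of the smoothness, the Sobolev radius, the strength of the feedback or the innovation density.

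Key words: adaptive estimation, exact asymptotics, feedback, minimax risk, simultaneous autoregression.

2020 Mathematics Subject Classification: Primary 62G05; secondary 62C20, 62M40.

## 1. Introduction

In an autoregression, the unknown function generates its own explanatory variables. This paper asks how that affects the best attainable accuracy, measured by the exact minimax risk in the sense of Pinsker (1980).

For the unilateral model $X_t=m(X_{t-1})+\sigma(X_{t-1})\varepsilon_t$ with Gaussian innovations, Neumann and Thorarinsdottir (2006) found that the effect is slight. Their bound is the regression bound of Golubev and Nussbaum (1990), with the stationary density in the role of the design density. They approach it with a bandwidth that depends on unknown quantities. The agreement with regression extends to asymptotic equivalence (Grama and Neumann, 2006), and Dalalyan (2005) gives a sharp adaptive theory for the analogous diffusion model.

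These results rest on the fact that an innovation does not influence the explanatory variable in its own equation. This fails in the simultaneous autoregressions of Whittle (1954), where each variable depends on neighbors on all sides. An innovation then changes the neighbors, and the neighbors feed back into the equation. Least squares is in general inconsistent, and the likelihood contains a Jacobian.

The linear simultaneous model is well understood; see Lee (2004). Doukhan and Truquet (2007) construct nonlinear fields by a contraction argument. Hoshino (2022) estimates a nonparametric interaction function with instrumental variables, which leads to an ill-posed problem. Lu, Lundervold, Tjøstheim and Yao (2007) approximate the conditional mean given the neighbors, which differs from $m$. Mooij, Janzing, Heskes and Schölkopf (2011) use the Jacobian likelihood for small cyclic systems. It is also known that a function whose derivative enters a density can be estimated unusually fast; see Horowitz (1996) for transformation models and Hütter and Rigollet (2021) for transport maps. We know of no earlier exact minimax constant for a nonparametric simultaneous autoregression.

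Under the assumptions listed in the abstract, we show that the information about an oscillation of $m$ with frequency $\omega$ near the point $z$ is essentially

$$n\,\{J\pi_0(z)+\omega'\Gamma_m(z)\,\omega\}.$$

The first term is the one familiar from regression. The second measures the response of the neighbors to the innovation. From this expression we obtain the exact local minimax risk. At every fixed $m\neq0$, the second term dominates, and the rate $n^{-2\beta/(2\beta+2d)}$ of Stone (1982) is improved. The result is uniform as $m$ tends to zero, so it also describes the transition between the two regimes. This takes place when the amplitude of $m$ is of the order of the regression bandwidth, $n^{-1/(2\beta+2d)}$.

The lower bound allows the innovation density and the Sobolev class to be known. The estimator which attains it depends only on the data, $n$ and $d$.

## 2. Main Assumptions and a Filtered Likelihood Estimator

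Let $N$ be the set of the $D=2d$ nearest neighbors of the origin in $\mathbb Z^d$, and put $Z_t=(X_{t+j})_{j\in N}$. The model is

$$(2.1)\qquad X_t=m(Z_t)+\varepsilon_t,\qquad t\in\mathbb Z^d .$$

We observe $X_t$ on a cube $\Lambda$ with $n$ sites. For $d=1$, this is the bilateral series $X_t=m(X_{t-1},X_{t+1})+\varepsilon_t$.

**(A1)** The $\varepsilon_t$ are independent and identically distributed, with mean zero and finite moments of all orders. Their density is $p=e^{-U}$, where $U\in C^\infty(\mathbb R)$ and each derivative of $U$ of order at least two is bounded.

Normal and logistic laws are examples. We write $\ell=U'$, $J=E\ell^2(\varepsilon_0)=E\ell'(\varepsilon_0)$ and $\pi_0(z)=\prod_{j\in N}p(z_j)$.

Let $Q=[0,1]^D$ and let $\|\cdot\|$ be the norm of $L_2(Q)$. For $\omega\in2\pi\mathbb Z^D$, put $e_\omega(z)=e^{i\omega'z}$ and $f_\omega=\int_Q f\,e_{-\omega}$. For an integer $\beta\ge1$, let $H^\beta$ consist of the functions on $\mathbb R^D$ which vanish outside $Q$ and have square integrable generalized derivatives up to order $\beta$. Its norm is given by

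$$|f|_\beta^2=\sum_\omega|\omega|^{2\beta}|f_\omega|^2=\int|\nabla^\beta f|^2 .$$

Put $\operatorname{Lip}(f)=\sup_z\sum_{j\in N}|\partial_jf(z)|$ and $\beta_0=3d+6$.

**(A2)** For some $\rho\in(0,1)$ and $L_0<\infty$, the function $m$ belongs to
$$\mathcal M=\{m\in H^{\beta_0}:\ |m|^2_{\beta_0}\le L_0,\ \operatorname{Lip}(m)\le\rho\}.$$

Then $|m|\le1$. The contraction principle, applied to $X-\varepsilon$ in $\ell^\infty$, shows that (2.1) has exactly one solution, and this solution is stationary.

Distances on $\mathbb Z^d$ are graph distances. Constants $c,C>0$ and order symbols may depend on $d$, $p$ and the function classes, but they are uniform in $m$. We write $O(n^{-\infty})$ for a term which is $O(n^{-k})$ for every $k$.

To start the estimation, we use the fact that the feedback is switched off at some observable places.

**Lemma 2.1.** *Assume* (A1) *and* (A2). *Let $B$ consist of one site or of two adjacent sites, and call the set of sites at distance $2$ or $3$ from $B$ its ring. The events $\{X_s\notin[0,1]$ for all $s$ in the ring$\}$ and $\{\varepsilon_s\notin[0,1]$ for all $s$ in the ring$\}$ coincide. On this event, $Z_s\notin Q$ and $X_s=\varepsilon_s$ whenever $1\le\operatorname{dist}(s,B)\le4$.*

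Call $t\in(7\mathbb Z)^d$ *isolated* if this event occurs for $B=\{t\}$. Such sites occur independently and with a fixed positive probability. Given their positions, the pairs $(Z_t,X_t)$ form an ordinary regression sample with design density $\pi_0$ and error density $p$.

We now define the estimator. Put

$$r=\lceil\log^2n\rceil,\qquad 1/h=\lceil n^{1/(6d+7)}\rceil,\qquad \tau=h^{-1/20}.$$

Cut $\Lambda$ perpendicularly to the first axis into boxes $\Lambda_1,\Lambda_2,\Lambda_3$, at mutual distances greater than $2r$, with $|\Lambda_1|\sim n$ and $|\Lambda_2|\sim|\Lambda_3|\sim n/\log\log n$. Let $\Lambda_i^\circ$ be the set of sites whose $(r+2)$-neighborhood lies in $\Lambda_i$. Let $n_i=|\Lambda_i^\circ|$, and let $\operatorname{av}_i$ denote the average over $t\in\Lambda_i^\circ$. Finally, let $\mathcal S$ be the span of those tensor product B-splines of degree $\beta_0$ on the grid $h\mathbb Z^D$ whose supports lie in $Q$.

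*Step 1: the innovation score.* The values $X_{t+j}$, for one fixed $j\in N$ and isolated $t\in\Lambda_3^\circ$, are a sample from $p$. Let $\hat p$ be their kernel density estimator with bandwidth $1/\tau$ and a smooth kernel of order $40(6d+7)$ supported on $[-1,1]$. In the spirit of Bickel (1982), set
$$\hat\ell=-\hat p'/(\hat p+\tau^8/n).$$

*Step 2: pilot estimators.* For $i=1,2$, let $\check m_i\in\mathcal S$ be the least squares fit to the pairs $(Z_t,X_t)$ at the isolated sites of $\Lambda_i^\circ$.

*Step 3: one Newton step.* For a function $f$, let $A^f$ be the matrix indexed by $\mathbb Z^d$ with $A^f_{t,t+j}=\partial_jf(Z_t)$ for $j\in N$, and zeros elsewhere. Put $\check G=\sum_{l=0}^r(A^{\check m_i})^l$, $\check\varepsilon_t=X_t-\check m_i(Z_t)$, and

$$(2.2)\qquad
\begin{aligned}
\hat S_i(g)&=\operatorname{av}_i\big[\hat\ell(\check\varepsilon_t)g(Z_t)-(A^g\check G)_{tt}\big],\\
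\hat H_i(f,g)&=\operatorname{av}_i\big[\hat\ell'(\check\varepsilon_t)f(Z_t)g(Z_t)+(A^g\check GA^f\check G)_{tt}\big].
\end{aligned}$$

The matrix terms come from the Jacobian. Define $\tilde m_i\in\mathcal S$ by requiring $\hat H_i(\tilde m_i-\check m_i,g)=\hat S_i(g)$ for all $g\in\mathcal S$.

*Step 4: filtering.* Write $w*f=\sum_\omega w(\omega)f_\omega e_\omega$. Consider the $O(\log^3n)$ filters

$$(2.3)\qquad w(\omega)=\begin{cases}1,&|\omega|\le\log\log n,\\ (1-(|\omega|/W)^k)_+,&\text{otherwise,}\end{cases}$$

where $k\le\log n$ is a positive integer and $W\in[1,n]$ is a power of $1+1/\log n$. Let $\hat w$ minimize $\|w*\tilde m_1-\tilde m_2\|$. The estimator $\hat m_n$ is $\hat w*\tilde m_1$, truncated to $[-1,1]$. If any step is undefined, we set $\hat m_n=0$.

**Lemma 2.2.** *Under* (A1) *and* (A2), *the joint law of $X_{\Lambda_1},X_{\Lambda_2},X_{\Lambda_3}$ is within total variation distance $O(n^{-\infty})$ of the product of its three marginals.*

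The loss of $\hat m_n$ is bounded. In analyzing the estimator, we therefore take the three boxes from independent copies of the field.

## 3. Asymptotic Properties of the Estimator

Let $A=A^m$, $G=\sum_{l\ge0}A^l$ and $D_t=\partial/\partial\varepsilon_t$. Then $D_tX_s=G_{st}$ and $D_sg(Z_t)=(A^gG)_{ts}$. The contribution of site $t$ to the score in direction $g$ is

$$\psi_t(g)=\ell(\varepsilon_t)g(Z_t)-D_t\,g(Z_t).$$

The operator $D_t^*=\ell(\varepsilon_t)-D_t$ is adjoint to $D_t$, and $D_tD_s^*-D_s^*D_t=\delta_{st}\ell'(\varepsilon_t)$. For bounded functions $u,v$ of the innovations with two bounded derivatives, it follows that $ED_t^*u=0$ and

$$(3.1)\qquad E[D_t^*u\;D_s^*v]=\delta_{st}E[\ell'(\varepsilon_t)uv]+E[D_su\;D_tv].$$

In the Gaussian case, this is the covariance formula for divergences; see Nualart (2006). The information per site is therefore

$$I_m(f,g)=E[\ell'(\varepsilon_0)f(Z_0)g(Z_0)]+\sum_{s\in\mathbb Z^d}E[D_sg(Z_0)\,D_0f(Z_s)].$$

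Section 5 shows that this is a bounded form on $H^1$. We extend it to complex functions as a Hermitian form and write $I_m(f)=I_m(f,f)$.

The strength of the feedback is described by

$$a=\|m\|,\qquad a_j=\|\partial_{-j}m\|\quad(j\in N),$$

where $\partial_{-j}$ is the derivative in the coordinate indexed by $-j$. Put

$$\|f\|_*^2=\|f\|^2+\sum_ja_j^2\|\partial_jf\|^2,\qquad \langle\omega\rangle^2=1+\sum_ja_j^2\omega_j^2 .$$

Assumptions (A1) and (A2) are in force throughout this section.

**Lemma 3.1.** *For all $f\in H^1$, $I_m(f)\ge c\|f\|_*^2$.*

Hence we may define $\Delta_i\in\mathcal S$ by requiring $I_m(\Delta_i,g)=\operatorname{av}_i\psi_t(g)$ for all $g\in\mathcal S$.

**Theorem 3.1.** *There are events $\mathcal E_n$ of probability $1-O(n^{-\infty})$ such that, for $i=1,2$,*

$$E_m\big[\|\tilde m_i-m-\Delta_i\|^2\,1_{\mathcal E_n}\big]\le C\,\frac{\log\log n}{n}.$$

It remains to describe the size of $\Delta_i$ at each frequency. Let $\pi_m$ be the density of $Z_0$, and let $V=D_0Z_0=(G_{j0})_{j\in N}$. Define

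$$\Gamma_m(z)=\pi_m(z)\,E[VV'\mid Z_0=z],\qquad \lambda_m(z,\omega)=J\pi_0(z)+\omega'\Gamma_m(z)\omega,$$

$$(3.2)\qquad v_m(\omega)=\int_Q\frac{dz}{\lambda_m(z,\omega)},\qquad v_m^*(\omega)=\sup\{|f_\omega|^2:\ f\in H^1,\ I_m(f)\le1\}.$$

The vectors $Z_t$ overlap, so frequencies near a coordinate hyperplane need separate treatment. With $\omega_*=\min_j|\omega_j|$, let

$$\zeta(\omega)=\omega_*^{-1/2}+a^{1/3}\min(|\omega|,1/a)/\omega_*,$$

where $\zeta(\omega)=\infty$ if $\omega_*=0$.

**Lemma 3.2.** (i) *We have $\lambda_m(z,\omega)\ge c\langle\omega\rangle^2$ on $Q$ and $\|\lambda_m(\cdot,\omega)\|_{C^2(Q)}\le C\langle\omega\rangle^2$. For $m,\mu\in\mathcal M$,*
$$\sup_Q|\Gamma_m-\Gamma_\mu|\le C\|m-\mu\|_{C^1},\qquad |I_m(f)-I_\mu(f)|\le C\|m-\mu\|_{C^1}\|\nabla f\|^2 .$$

(ii) *For a fixed real smooth function $\chi$ supported in the interior of $Q$,*
$$I_m(\chi e_\omega)=\int\chi^2(z)\lambda_m(z,\omega)\,dz+O\big(\zeta(\omega)\langle\omega\rangle^2\big).$$

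(iii) *For every $\omega$, $v_m^*(\omega)\le Cv_m(\omega)$. As $\zeta(\omega)\to0$, $v_m^*(\omega)\le(1+o(1))v_m(\omega)$.*

The remaining frequencies contribute little.

**Lemma 3.3.** *Let $\mathcal V(W)=\sum_{|\omega|\le W}\langle\omega\rangle^{-2}$. Then $\mathcal V(2W)\le C\mathcal V(W)$. For each $\delta>0$, as $W\to\infty$ and uniformly in $m\in\mathcal M$,*
$$\sum_{|\omega|\le W,\ \zeta(\omega)>\delta}\langle\omega\rangle^{-2}=o(\mathcal V(W)).$$

## 4. Asymptotic Minimax Theory in Sobolev Classes

Fix an integer $\beta\ge3d+6$ and a number $L>0$. The benchmark is

$$(4.1)\qquad R_n(m)=\min_{W>0}\Big\{LW^{-2\beta}+\frac1n\sum_\omega\big(1-(|\omega|/W)^\beta\big)_+^2\,v_m(\omega)\Big\}.$$

Its order of magnitude depends on $m$, so we consider local classes. Let $\mathcal K$ be a compact subset of $H^\beta$ whose elements satisfy $\operatorname{Lip}(m_0)<1$. It may contain the zero function. For $m_0\in\mathcal K$, put

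$$\mathcal U_n(m_0)=\{m_0+f:\ f\in H^\beta,\ |f|_\beta^2\le L,\ \|f\|\le n^{-1/4}\}.$$

By (5.1) below, all these classes lie in one class $\mathcal M$ for large $n$.

**Theorem 4.1.** *Assume* (2.1) *and* (A1), *and let $\beta$, $L$ and $\mathcal K$ be as above. Then*

$$\liminf_{n\to\infty}\ \inf_{m_0\in\mathcal K}\ \inf_{\bar m_n}\ \sup_{m\in\mathcal U_n(m_0)}\frac{E_m\|\bar m_n-m\|^2}{R_n(m_0)}\ \ge\ 1 .$$

*The inner infimum is over all estimators, which may depend on $m_0$, $\beta$, $L$ and $p$.*

**Theorem 4.2.** *Under the same assumptions, the estimator of Section 2 satisfies*

$$(4.2)\qquad \limsup_{n\to\infty}\ \sup_{m_0\in\mathcal K}\ \sup_{m\in\mathcal U_n(m_0)}\frac{E_m\|\hat m_n-m\|^2}{R_n(m_0)}\ \le\ 1 .$$

*Moreover, for $\rho\in(0,1)$ and $\mathcal B=\{m\in H^\beta:|m|_\beta^2\le L,\ \operatorname{Lip}(m)\le\rho\}$,*

$$(4.3)\qquad \lim_{n\to\infty}\sup_{m\in\mathcal B}\frac{E_m\|\hat m_n-m\|^2}{R_n(m)}=\lim_{n\to\infty}\inf_{\bar m_n}\sup_{m\in\mathcal B}\frac{E_m\|\bar m_n-m\|^2}{R_n(m)}=1 .$$

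The normalization in (4.3) follows the self-normalizing loss of Neumann and Thorarinsdottir (2006). Here it has to absorb the rate as well as the constant.

To evaluate the bound, define

$$P_n(\kappa,\Theta)=\frac1\kappa\,\big((2\beta+\kappa)L\big)^{\frac{\kappa}{2\beta+\kappa}}\Big(\frac{\beta\,\Theta}{(\beta+\kappa)\,n}\Big)^{\frac{2\beta}{2\beta+\kappa}},$$

which is Pinsker's risk in dimension $\kappa$. Let $\mathbb S$ be the unit sphere of $\mathbb R^D$ with its surface measure, and let $c_p=(\int_0^1dx/p(x))^{D}$.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, the minimax risk over $\mathcal U_n(m_0)$ is $(1+o(1))R_n(m_0)$, uniformly in $m_0\in\mathcal K$. Furthermore:*

(i) $R_n(0)\sim P_n\big(2d,\ (2\pi)^{-D}|\mathbb S|\,c_p/J\big)$.

(ii) *For every fixed $m_0\ne0$, the matrix $\Gamma_{m_0}$ is positive definite on $Q$, and*

$$R_n(m_0)\sim\begin{cases}\displaystyle\frac{\log n}{4\pi\beta n}\int_Q\frac{dz}{\sqrt{\det\Gamma_{m_0}(z)}},&d=1,\\[3mm] \displaystyle P_n\Big(2d-2,\ (2\pi)^{-D}\int_{\mathbb S}\int_Q\frac{dz\,du}{u'\Gamma_{m_0}(z)u}\Big),&d\ge2.\end{cases}$$

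(iii) *Fix $m_1\in H^\beta$ with $0<\operatorname{Lip}(m_1)<1$. Uniformly in $0<\theta\le1$,*

$$R_n(\theta m_1)\asymp\begin{cases}(n\theta^2)^{-1}\log\big(1+\theta^2n^{1/(\beta+1)}\big),&d=1,\\[1mm] \min\big\{n^{-\beta/(\beta+d)},\ (n\theta^2)^{-\beta/(\beta+d-1)}\big\},&d\ge2.\end{cases}$$

*If $\theta=\theta_n\to0$, then $R_n(\theta m_1)$ is asymptotically equal to the expression* (4.1) *with $v_m(\omega)$ replaced by*

$$\frac{c_p}{J+\theta^2\,\omega'\Sigma\,\omega},\qquad\text{where }\ \Sigma_{jk}=E\big[\partial_{-j}m_1(\varepsilon_{j+N})\,\partial_{-k}m_1(\varepsilon_{k+N})\big].$$

**Remark 4.1.** In a unilateral model, $D_0Z_0=0$. The term $\omega'\Gamma_m\omega$ is then absent, which explains why the regression bound reappears there. In (ii), by contrast, the Fisher information $J$ drops out. On the planar lattice, a function of four variables is estimated at the rate of a bivariate regression function.

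**Remark 4.2.** The condition $\beta\ge3d+6$ serves to control remainder terms, and we do not claim that it is necessary. Some restriction like the support condition is needed for identification: with normal innovations and $d=1$, the functions $\alpha_1x+\alpha_2y$ and $\alpha_2x+\alpha_1y$ generate the same law. Isolated sites can be rare, so the theorems give no guarantee for moderate $n$.

## 5. Proofs

We first collect some tools. Put $b=\|m\|_{C^2}$ and $\rho_1=(1+\rho)/2$. The class $\mathcal M$ is bounded in $C^5$. Poincaré's inequality gives $\|f\|\le\|\partial_jf\|$ on $H^1$. Together with Sobolev interpolation, $\beta_0\ge9$ and $(d+2)/\beta_0=1/3$, this yields

$$(5.1)\qquad a\le1,\qquad a\le a_j\le Ca^{8/9},\qquad \|f\|_{C^2}\le C\|f\|^{2/3}|f|_{\beta_0}^{1/3}.$$

In particular, $b\le Ca^{2/3}$.

*Conditional densities.* Let $B$ be a finite set of sites and fix the innovations outside $B$. For $x\in\mathbb R^B$, let $X^x$ be the field which equals $x$ on $B$ and solves (2.1) outside $B$. Put $F_t(x)=m(Z_t^x)$ for $t\in B$. The map $F$ is a $\rho$-contraction in the maximum norm, and $\varepsilon_B=X_B-F(X_B)$. Hence $X_B$ has conditional density

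$$(5.2)\qquad p_B(x)=\prod_{t\in B}p(x_t-F_t(x))\,\det(\mathrm{Id}-\nabla F(x)).$$

By the implicit function theorem in $\ell^\infty$, the field $X^x$ has bounded derivatives of orders one to four in $x$ and in any single outside innovation. For bounded $|B|$, the function $p_B$ is thus bounded in $C^3([0,1]^B)$. On this cube, $p_B(x)=\prod_tp(x_t)+O(b)$.

The entry $(A^l)_{st}$ vanishes unless $l\ge|s-t|$ and $l-|s-t|$ is even. Regard $A$ as a function of $x$. In the row sum norm, $A$ is bounded by $\min(\rho,Cb)$, its first derivatives by $Cb$, and its second and third derivatives by $C$. Differentiating the series for $G$ term by term gives

$$(5.3)\qquad
\begin{gathered}
\|G_{st}\|_{C^3}\le C\rho_1^{|s-t|},\qquad \|G_{st}\|_{C^1}\le Cb\,\rho_1^{|s-t|}\quad(s\ne t),\\
\|G_{j0}-A_{j0}\|_{C^2}\le Cb^2\le Ca\quad(j\in N).
\end{gathered}$$

For the last bound, note that only $l\ge3$ contributes, so at least two factors carry at most one derivative each.

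Applying (5.2) with $B=N\cup(s+N)$, we obtain

$$(5.4)\qquad I_m(f,g)=\int k_0f\bar g+\int\nabla f'\,\Gamma_m\nabla\bar g+\sum_{s\ne0}\sum_{j,k\in N}\int\partial_j\bar g(x_N)\,\partial_kf(x_{s+N})\,K_{sjk}(x)\,dx .$$

Here $k_0=E[\ell'(\varepsilon_0)p_N]=J\pi_0+O(b)$, $\Gamma_m=E[p_NVV']$ and $K_{sjk}=E[p_BG_{js}G_{s+k,0}]$. By (5.3), on the unit cube,

$$(5.5)\qquad \|K_{sjk}\|_{C^3}\le C\rho_1^{|s|},\qquad \|K_{sjk}\|_{C^1}\le Cb^2\rho_1^{|s|}\quad\text{if }|s|\text{ is even}.$$

Thus $I_m$ is bounded on $H^1$. For twice continuously differentiable $g\in H^1$ and a box $B$ with shortest side $l$, (3.1) and (5.5) give

$$(5.6)\qquad E\Big|\sum_{t\in B}\psi_t(g)\Big|^2=|B|\,\big\{I_m(g)+O(\|\nabla g\|^2/l)\big\}.$$

*Averages.* If two innovation fields agree within distance $k$ of $t$, the corresponding values of $X_t$ differ by at most $2\rho^k$. Consequently, each stationary summand $Y_t$ used below differs by $O(n^{-\infty})$, in every $L_q$, from a function of the innovations within distance $r$ of $t$.

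Divide $\Lambda_i^\circ$ into a grid of boxes with sides between $l$ and $2l$, where $l>2r$. After the replacement just described, the box sums $T_k$ of $Y_t-EY_t$ fall into $2^d$ families of independent variables. Rosenthal's inequality in Hilbert space (Pinelis, 1994) gives, for $q\ge2$,

$$(5.7)\qquad \Big\|\sum_kT_k\Big\|_{L_q}\le C_q\Big(\sum_k\|T_k\|_{L_2}^2\Big)^{1/2}+C_q\Big(\sum_k\|T_k\|_{L_q}^q\Big)^{1/q}+O(n^{-\infty}).$$

The choice $l=3r$ yields

$$(5.8)\qquad \|\operatorname{av}_iY_t-EY_0\|_{L_q}\le C_q\,r^{d/2}n_i^{-1/2}\|Y_0\|_{L_q}+O(n^{-\infty}).$$

*Splines.* We have $\dim\mathcal S\le h^{-2d}$. For $g\in\mathcal S$,

$$(5.9)\qquad \|\nabla g\|\le Ch^{-1}\|g\|,\qquad \|g\|_\infty\le Ch^{-d}\|g\|,\qquad \|g\|_{C^1}\le Ch^{-d-1}\|g\| .$$

There is also an $m_h\in\mathcal S$ with

$$(5.10)\qquad \|\nabla(m-m_h)\|\le Ch^{3d+5},\qquad \|m-m_h\|_{C^1}\le Ch^{2d+5}.$$

These are the usual bounds for a quasi-interpolant whose dual functionals are each supported on one grid cell (Schumaker, 2007, Chapter 12). For a B-spline not supported in $Q$, choose that cell outside $Q$. Its coefficient then vanishes, so that $m_h\in\mathcal S$.

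**Proof of Lemma 2.1.** Let $X'$ solve the system obtained from (2.1) by replacing $m$ with $0$ at the sites at distance $1,\dots,4$ from $B$. Each of these sites has a neighbor in the ring. If $X$ avoids $[0,1]$ on the ring, then $X$ solves the modified system. If $\varepsilon$ avoids $[0,1]$ on the ring, then $X'$ solves (2.1). In either case $X=X'$ by uniqueness, and all assertions follow. $\square$

**Proof of Lemma 2.2.** Generate $X^{(i)}$ from innovations which equal $\varepsilon$ within distance $r$ of $\Lambda_i$ and are new independent copies elsewhere. These three fields are independent. Let $B=\Lambda_1\cup\Lambda_2\cup\Lambda_3$, and condition on all innovations and copies except $\varepsilon_B$. Both $X_B$ and $(X^{(i)}_{\Lambda_i})_{i\le3}$ then have densities of the form (5.2), with maps $F$ and $\tilde F$, say.

For given $x$, the two underlying fields differ by $O(\rho^{r/2})$ within distance $r/2+1$ of $\Lambda_i$. Moreover,
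$$\nabla F=A_{BB}+A_{BB^c}\sum_{l\ge0}(A_{B^cB^c})^lA_{B^cB},$$
and the blocks of $\nabla\tilde F$ have the same form. Splitting the series at $l=r/2$ shows that $F-\tilde F$ and the absolute row sums of $\nabla F-\nabla\tilde F$ are $O(\rho^{r/2})$.

The logarithm of the density ratio is therefore at most $C\rho^{r/2}\sum_{t\in B}(1+|\ell(\varepsilon_t)|)$. Hence the Kullback–Leibler divergence is $O(n^{-\infty})$, and so is the total variation distance. $\square$

**Proof of Lemma 3.1.** It suffices to consider real smooth $f$. Let $B=\{0\}$ or $B=\{0,j\}$, and let $B^+$ consist of $B$ and its neighbors. On the event of Lemma 2.1, the sum $T=\sum_{t\in B}\psi_t(f)$ is a centered function of $\varepsilon_{B^+}$. No other $\psi_t(f)$ depends on $\varepsilon_{B^+}$ there. The event itself has a fixed positive probability and is independent of $\varepsilon_{B^+}$.

A large cube contains a number of translates of $B$, with disjoint $3$-neighborhoods, that is proportional to its volume. Condition on the set of translates for which the event occurs, and on all innovations outside their sets $B^+$. The total score is then a constant plus a sum of independent copies of $T$. Letting the cube grow in (5.6), we find $I_m(f)\ge cET^2$.

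For $B=\{0\}$ we have $T=\ell(\varepsilon_0)f(\varepsilon_N)$. Thus $I_m(f)\ge c\|f\|^2$.

For $B=\{0,j\}$, the vectors $z=Z_0$ and $y=Z_j$ have no coordinate in common, and together they form $X_{B^+}$. Given the event, their density is
$$p(x_0-m(z))\,p(x_j-m(y))\,\big(1-\partial_jm(z)\,\partial_{-j}m(y)\big)\prod_{t\in B^+\setminus B}p(x_t),$$
which is bounded below on $Q\times Q$. Differentiating the equations at $0$ and $j$ gives

$$T=\ell(\varepsilon_0)f(z)+\ell(\varepsilon_j)f(y)-\frac{\partial_jf(z)\,\partial_{-j}m(y)+\partial_jm(z)\,\partial_{-j}f(y)}{1-\partial_jm(z)\,\partial_{-j}m(y)} .$$

On $Q\times Q$, the innovations $\varepsilon_0,\varepsilon_j$ are bounded. The squared $L_2(Q\times Q)$-norm of the numerator is therefore at most $C(ET^2+\|f\|^2)\le CI_m(f)$. This squared norm equals

$$a_j^2\|\partial_jf\|^2+a_{-j}^2\|\partial_{-j}f\|^2+2\int f\,\partial_j^2m\int f\,\partial_{-j}^2m .$$

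The last term is $O(\|f\|^2)$. Hence $a_j^2\|\partial_jf\|^2\le CI_m(f)$. $\square$

**Proof of Theorem 3.1.** We omit the index $i$. Linear and bilinear forms on $\mathcal S$ carry the operator norms induced by $\|\cdot\|$. We write $Y\lesssim y_n$ if $P(Y>n^\delta y_n)=O(n^{-\infty})$ for every $\delta>0$. Note that $n^{-1/2}\asymp h^{3d+7/2}$.

With probability $1-O(n^{-\infty})$, each box contains at least a fixed fraction of isolated sites, and $|\varepsilon_t|\le\tau-1$ throughout the boxes. The event $\mathcal E_n$ is the intersection of this event with the finitely many high probability events below, taken with a sufficiently small fixed $\delta$.

*The pilot.* Use an orthonormal basis of $\mathcal S$. By (5.9) and Rosenthal's inequality, the Gram matrix of the regression sample deviates from its mean by $\lesssim h^{-2d}n^{-1/2}$. This mean is bounded below by $c\,\mathrm{Id}$. The noise vector in the normal equations has norm $\lesssim h^{-d}n^{-1/2}$, and the approximation error contributes at most $C\|m-m_h\|_\infty$ to the fit. With $u=\check m-m_h$, we get

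$$(5.11)\qquad \|u\|\lesssim h^{2d+7/2},\qquad \|\check m-m\|_{C^1}\lesssim h^{d+5/2}.$$

*The estimated score.* Since $U''$ is bounded, $p(x-y)\ge p(x)\exp(y\ell(x)-Cy^2)$. Integration over $y$ gives $p\le Ce^{-c\ell^2}$. Hence all derivatives of $p$ are bounded, and $\bar p=p+1/n$ satisfies $|(\log\bar p)'|\le C\sqrt{\log n}$. In particular, $\bar p$ changes by a factor $n^{o(1)}$ over intervals of bounded length.

The bias of $\hat p$ and of its first two derivatives is $O(n^{-2})$. Bernstein's inequality on a polynomially fine grid shows that, with probability $1-O(n^{-\infty})$,
$$|\hat p^{(k)}-p^{(k)}|\le\tau^4\sqrt{\bar p/n}\quad\text{on }[-\tau,\tau],\qquad k=0,1,2 .$$

Put $\tilde p=\hat p+\tau^8/n$ and $e=\tilde p-p$. On $[-\tau,\tau]$ we then have $\tilde p\ge\bar p/2$, $|e^{(k)}|\le2\tau^8\sqrt{\bar p/n}$ and $|\ell|\le C\tau$. The identities
$$\hat\ell-\ell=-\frac{e'+\ell e}{\tilde p},\qquad (\hat\ell-\ell)'=-\frac{(e'+\ell e)'}{\tilde p}+\hat\ell\,(\hat\ell-\ell)$$
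yield

$$(5.12)\qquad |\hat\ell-\ell|\le C\tau^9(n\bar p)^{-1/2},\qquad |(\hat\ell-\ell)'|\le C\tau^{18}(n\bar p)^{-1/2}.$$

The independent variables $\bar p(\varepsilon_t)^{-1/2}$ are at most $\sqrt n$, and their mean is at most $\int\sqrt p<\infty$. By Bernstein's inequality, their average is $\lesssim1$. Therefore

$$(5.13)\qquad \operatorname{av}\sup_{|y|\le1}|(\hat\ell-\ell)'(\varepsilon_t+y)|\lesssim h^{-1}n^{-1/2}.$$

Next let $\Xi(g)=\operatorname{av}[(\hat\ell-\ell)(\varepsilon_t)1_{\{|\varepsilon_t|\le\tau\}}g(Z_t)]$. We claim that

$$(5.14)\qquad E[\|\Xi\|^21_{\mathcal E_n}]\le C/n_3 .$$

Condition on data in $\Lambda_3$ for which the preceding bounds hold. By (5.8), (5.9) and (5.12), the fluctuation of $\Xi$ about its conditional mean has $L_2$-norm $O(h^{-d-1}/n)=o(n^{-1/2})$.

To treat the conditional mean, put $\gamma_g(x)=E[g(Z_0)\mid\varepsilon_0=x]$. Formula (5.2) with $B=N$ gives $|\gamma_g|+|\gamma_g'|\le C\|g\|$. On $[-\tau,\tau]$, which contains the support of $\hat p$,
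$$(\hat\ell-\ell)p=(\hat\ell-\ell)(\tilde p-e)=-(\hat p'+\ell\hat p)+O(\tau^{17}/n).$$
Since $\int p(\gamma_g'-\ell\gamma_g)=0$, the conditional mean of $\Xi(g)$ is
$$\int(\hat p-p)(\gamma_g'-\ell\gamma_g)+O(\tau^{18}/n)\|g\| .$$

Given the isolated sites, this integral is an average of at least $cn_3$ independent linear forms in $g$, whose norms have bounded second moments. Its expectation has norm $O(n^{-2})$, because $\int(1+|x|)|p^{(k)}(x)|\,dx<\infty$ for every $k$. This proves (5.14).

*The Newton step.* For $\operatorname{Lip}(\mu)\le\rho_1$, define $S^\mu$ and $H^\mu$ as in (2.2), with $\mu$ in place of $\check m$, with $\ell$ in place of $\hat\ell$, and with the full series $G^\mu=\sum_l(A^\mu)^l$. Then $S^m=I_m\Delta$ and $EH^m=I_m$. The derivative of $S^\mu$ in direction $f$ is $-H^\mu(f,\cdot)$. Let
$$[f]^2=\operatorname{av}\sum_s\rho_1^{|s-t|}(f^2+|\nabla f|^2)(Z_s),$$
so that $E[f]^2\le C\|\nabla f\|^2$. From $|G^\mu_{st}|\le C\rho_1^{|s-t|}$ and $G^\mu-G=G^\mu A^{\mu-m}G$, we obtain

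$$(5.15)\qquad |H^\mu(f,g)|\le C[f][g],\qquad |(H^\mu-H^m)(f,g)|\le C\|\mu-m\|_{C^1}[f][g].$$

As forms on $\mathcal S$, the summands of $H^m$ and of $[\cdot]^2$ have Hilbert–Schmidt norm $O(h^{-2d-2})$. By (5.8), both forms deviate from their means by $\lesssim h^{d+3/2}$. In particular, $[g]\le Ch^{-1}\|g\|$ for all $g\in\mathcal S$, with probability $1-O(n^{-\infty})$.

Truncation of the series at $r$ causes errors $O(n^{-\infty})$. Thus (5.11), (5.13) and (5.15) give
$$\sup_{\mu\in[m_h,\check m]}\|H^\mu-I_m\|\lesssim h^{d+1/2},\qquad \|\hat H-I_m\|\lesssim h^{d+1/2}.$$
By Lemma 3.1, $\|\hat H^{-1}\|\le C$ on $\mathcal E_n$.

Write $\hat S=S^m+\Xi-I_mu+\eta$. The remainder $\eta$ is the sum of three terms, which satisfy
$$\|\hat S-S^{\check m}-\Xi\|\lesssim h^{3/2}n^{-1/2},\qquad \|S^{\check m}-S^{m_h}+I_mu\|\lesssim h^{3d+4},$$
$$\|S^{m_h}-S^m\|\le Ch^{-1}[m-m_h]\quad\text{on }\mathcal E_n.$$
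By (5.10), the last bound has $L_2$-norm $O(h^{3d+4})$. Hence $E[\|\eta\|^21_{\mathcal E_n}]=o(1/n)$. Finally,

$$\tilde m-m_h-\Delta=\hat H^{-1}\big\{(\hat H-I_m)(u-\Delta)+\Xi+\eta\big\}.$$

The shortest side of $\Lambda_i^\circ$ is of larger order than $h^{-2}$. Therefore (5.6), (5.9) and Lemma 3.1 imply

$$(5.16)\qquad E|S_i^m(g)|^2=(1+o(1))\,I_m(g)/n_i\quad\text{uniformly on }\mathcal S .$$

Thus $E\|\Delta\|^2\le Ch^{-2d}/n_i$, and the first term in braces has mean square $o(1/n)$ on $\mathcal E_n$. The theorem now follows from (5.10) and (5.14). $\square$

**Proof of Lemma 3.2.** Write $V_j=\partial_{-j}m(Z_j)+(G_{j0}-A_{j0})$ and expand $V_jV_k$ into four products. To each product apply (5.2), with $B$ consisting of $N$ and the arguments of the derivatives of $m$ which occur in it. These arguments range over $[0,1]$, and none of them is a coordinate of $Z_0$. By (5.3) and the Cauchy–Schwarz inequality,

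$$(5.17)\qquad \|(\Gamma_m)_{jk}\|_{C^2(Q)}\le Ca_ja_k .$$

This gives the upper bound for $\lambda_m$. When $m$ is replaced by $\mu$, the quantities $X^x$, $A$, $G$ and $p_B$ change by $O(\|m-\mu\|_{C^1})$. In the resulting difference of the kernels $K_{sjk}$, each term retains an exponentially decaying entry of $G$ or $G^\mu$. This proves both continuity statements in (i).

Let $I^0(f,g)=\int(J\pi_0f\bar g+\nabla f'\Gamma_m\nabla\bar g)$. Let $g=\chi e_\omega$, where $\omega_*>0$ and $\chi\in C^2$ is real and supported in the interior of $Q$. We claim that

$$(5.18)\qquad |I_m(f,g)-I^0(f,g)|\le C\|\chi\|_{C^2}\,\zeta(\omega)\langle\omega\rangle\|f\|_* .$$

There are three kinds of error terms in (5.4). We suppress the factor $\|\chi\|_{C^2}$.

First, replacing $k_0$ by $J\pi_0$ costs $Cb\|f\|$. Since $\langle\omega\rangle\ge\max(1,a|\omega|)$, we have $b\le Ca^{1/2}\le C\langle\omega\rangle|\omega|^{-1/2}$.

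Second, let $|s|$ be odd. Then $N$ and $s+N$ are disjoint, so both derivatives can be moved onto $K_{sjk}$. One further integration by parts against $e_{-\omega}$ gives the bound $C\rho_1^{|s|}\|f\|/\omega_*$.

Third, let $|s|>0$ be even. Integrate by parts against $e_{-\omega}$ in a coordinate from $N\setminus(s+N)$, on which $f(x_{s+N})$ does not depend. By (5.5), the term is at most $Cb^2\rho_1^{|s|}|\omega|\,\|\nabla f\|/\omega_*$. It vanishes if $m=0$. Otherwise, use
$$\|\nabla f\|\le\|f\|_*/a,\qquad b^2/a\le Ca^{1/3},\qquad |\omega|\le\langle\omega\rangle\min(|\omega|,1/a).$$
Summation over $s$ proves (5.18).

Now $I^0(g,g)=\int\chi^2\lambda_m+\int\nabla\chi'\Gamma_m\nabla\chi$, and $a_j\le\langle\omega\rangle/\omega_*$. Thus (5.17) and (5.18) give (ii), uniformly over $\chi$ bounded in $C^2$.

For fixed $m$, apply (ii) and Lemma 3.1 to the frequencies $k\omega$, and let $k\to\infty$. Since $\chi$ is arbitrary, we obtain $\omega'\Gamma_m(z)\omega\ge c\sum_ja_j^2\omega_j^2$ on $Q$. By homogeneity and continuity, this holds for all $\omega\in\mathbb R^D$. This completes (i), and shows that $v_m(\omega)\asymp\langle\omega\rangle^{-2}$.

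The first assertion of (iii) follows from Lemma 3.1 and $\langle\omega\rangle|f_\omega|\le\|f\|_*$. For the second, fix a smooth function $0\le\varphi\le1$ supported in the interior of $Q$. Take $\chi=\varphi\langle\omega\rangle^2/\lambda_m(\cdot,\omega)$, which has $C^2$-norm at most $C_\varphi$. Integration by parts gives

$$I^0(f,g)=\langle\omega\rangle^2(\varphi f)_\omega+i\big(f\operatorname{div}(\chi\Gamma_m\omega)\big)_\omega+\int e_{-\omega}\nabla f'\,\Gamma_m\nabla\chi .$$

By (5.17), the divergence has $C^1$-norm at most $C_\varphi\langle\omega\rangle^2/\omega_*$. Each of the last two terms is therefore at most $C_\varphi\langle\omega\rangle\|f\|_*/\omega_*$. Also, $I_m(g)\le(1+C_\varphi\zeta(\omega))\langle\omega\rangle^4v_m(\omega)$ by (ii). For $\zeta(\omega)\le1$, (5.18) and the Cauchy–Schwarz inequality for $I_m$ now yield
$$|(\varphi f)_\omega|^2\le(1+C_\varphi\zeta(\omega))\,v_m(\omega)\,I_m(f).$$

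For $\phi=1-\varphi$, we have $|(\phi f)_\omega|\le\|\phi\|\,\|f\|$ and
$$|\omega_j|\,|(\phi f)_\omega|\le\|\phi\|\,\|\partial_jf\|+|(f\partial_j\phi)_\omega|\le(\|\phi\|+C_\varphi/\omega_*)\|\partial_jf\| .$$
Hence $\langle\omega\rangle|(\phi f)_\omega|\le(\|\phi\|+C_\varphi/\omega_*)\|f\|_*$. Let first $\zeta(\omega)\to0$ and then $\|\phi\|\to0$. $\square$

**Proof of Lemma 3.3.** Halve each coordinate of $\omega/2\pi$ and round toward zero. This map is at most $3^D$-to-one and does not increase $\langle\omega\rangle$, which proves the first assertion.

Fix $a_0>0$ and suppose first that $a\ge a_0$. Then $\langle\omega\rangle\asymp1+|\omega|$, and $\zeta(\omega)>\delta$ forces $\omega_*$ to be bounded. For $D=2$, the exceptional sum is $O(1)$, while $\mathcal V(W)\asymp\log W$. For $D\ge4$, it is $O(W^{D-3})$, while $\mathcal V(W)\asymp W^{D-2}$.

Now suppose that $a<a_0$. The exceptional frequencies satisfy
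$$\omega_*\le T:=C_\delta\big(1+a^{1/3}\min(W,1/a)\big).$$
Put $T'=\min(W,a^{-8/9})$. The weight $\langle\omega\rangle^{-2}$ decreases in $|\omega_j|$. By (5.1), it changes only by a bounded factor over $|\omega_j|\le T'$. The slab $|\omega_j|\le T$ therefore carries at most a fraction
$$CT/T'\le C_\delta\big(W^{-1}+a_0^{2/9}\big)$$
of the total weight of $[-W,W]^D$, and this total weight is $O(\mathcal V(W))$. Let $W\to\infty$ and then $a_0\to0$. $\square$

For the two main theorems, we need some properties of (4.1). The expression in braces is strictly convex and differentiable in $W^{-\beta}$. Let $W$ be its minimizer, and put
$$w_W(\omega)=(1-(|\omega|/W)^\beta)_+,\qquad t_W(\omega)=((W/|\omega|)^\beta-1)_+ .$$
Differentiation gives

$$(5.19)\qquad L=\frac1n\sum_{\omega\ne0}|\omega|^{2\beta}t_W(\omega)v_m(\omega),\qquad R_n(m)=\frac1n\sum_\omega w_W(\omega)v_m(\omega).$$

We have $c(1+|\omega|)^{-2}\le v_m(\omega)\le C$. The upper bound gives $LW^{-2\beta}\le R_n(m)\le Cn^{-\beta/(\beta+d)}$. The lower bound, inserted in the first equation of (5.19), gives $nL\ge cW^{2\beta+D-2}$. With Lemma 3.3, we conclude that

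$$(5.20)\qquad cn^{1/(2\beta+D)}\le W\le Cn^{1/(2\beta)},\qquad \frac{c\log n}{n}\le R_n(m)\asymp\frac{\mathcal V(W)}n\le Cn^{-3/4}.$$

If $m,m_0\in\mathcal M$ and $\|m-m_0\|\le n^{-1/4}$, then (5.1) and $\beta\ge9$ give

$$(5.21)\qquad n^{1/\beta}\|m-m_0\|_{C^1}\le Cn^{1/9-1/6}\to0 .$$

By Lemma 3.2(i), $v_m(\omega)\sim v_{m_0}(\omega)$ uniformly for $|\omega|\le Cn^{1/(2\beta)}$. Hence $R_n(m)\sim R_n(m_0)$.

**Proof of Theorem 4.1.** We use a prior built on small cubes, following the localization idea of Golubev and Nussbaum (1990), and the van Trees inequality (Gill and Levit, 1995). The quantities $v,\lambda,\zeta,W,R_n$ refer to $m_0$. All estimates are uniform in $m_0\in\mathcal K$.

*The frequencies.* Fix a small $\delta>0$. By Lemma 3.2(i), we can divide $Q$ into $M^D$ equal cubes $Q_\alpha$, with centers $z_\alpha$, on each of which $\lambda(\cdot,\omega)$ varies by a factor at most $1+\delta$. Here $M$ does not depend on $n$ or $\omega$. Let $\delta_n\to0$ so slowly that the conclusion of Lemma 3.3 holds with threshold $\delta_n/2$. Put
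$$\Omega=\{\omega\in2\pi M\mathbb Z^D:\ |\omega|\le(1-\delta)W,\ \zeta(\omega)\le\delta_n\}.$$

On $\Omega$, we have $\omega_*\to\infty$ uniformly. Since $a_j\le\langle\omega\rangle/\omega_*$, the functions $|\omega|$, $v$, $w_W$, $t_W$ and $\zeta$ vary by factors $1+o(1)$ on each cell $\omega+2\pi\{0,\dots,M-1\}^D$. These cells cover all frequencies with modulus at most $(1-2\delta)W$ and $\zeta\le\delta_n/2$. At larger moduli, $w_W\le2\beta\delta$. Thus (5.19), (5.20) and Lemma 3.3 give, for large $n$,

$$(5.22)\qquad \frac{M^D}n\sum_\Omega w_Wv\ge(1-C\delta)R_n,\qquad \frac{M^D}n\sum_\Omega|\omega|^{2\beta}t_Wv\le L+o(1),$$

with $C$ independent of $\delta$.

For $\omega\in\Omega$, at least $c\omega_*$ frequencies $\tilde\omega$ satisfy $|\omega_j|/4\le|\tilde\omega_j|\le|\omega_j|/2$ for all $j$. Each contributes at least $c|\omega|^{2\beta}v(\omega)/n$ to the first equation of (5.19). Hence

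$$(5.23)\qquad \max_\Omega|\omega|^{2\beta}v(\omega)/n\to0 .$$

*The prior.* For each $\alpha$ and each pair $\pm\omega\in\Omega$, let $u_{\alpha\omega1}$ and $u_{\alpha\omega2}$ be the restrictions to $Q_\alpha$ of $(2M^D)^{1/2}\cos\omega'z$ and $(2M^D)^{1/2}\sin\omega'z$. These functions are orthonormal. Choose smooth functions $0\le\chi_\alpha\le1$, supported in the interior of $Q_\alpha$, with $M^D\int\chi_\alpha\ge1-\delta$.

Let the $\xi_{\alpha\omega k}$ be independent, with a common smooth, symmetric, compactly supported density of variance at most $1-\delta$ and Fisher information at most $1+3\delta$. A smooth truncation of a normal density will do. Set $m=m_0+f$, where

$$f=\sum_{\alpha,\omega,k}\sigma_{\alpha\omega}\,\xi_{\alpha\omega k}\,\chi_\alpha u_{\alpha\omega k},\qquad \sigma_{\alpha\omega}^2=\frac{\min(t_W(\omega),1/\delta)}{n\lambda(z_\alpha,\omega)} .$$

Multiplication by $\chi_\alpha$ is bounded on $L_2(Q_\alpha)$ and on the periodic Sobolev space of $Q_\alpha$. By (5.20) and (5.22), every realization therefore satisfies $\|f\|^2\le C_\delta R_n\le n^{-1/2}$ and $|f|_\beta^2\le C_\delta$ for large $n$. In particular, all realizations of $m$ lie in one class $\mathcal M$.

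We have $|\chi_\alpha u_{\alpha\omega k}|_\beta^2\le(1+o(1))|\omega|^{2\beta}$. By (5.22),
$$E|f|_\beta^2\le(1-\delta)(1+\delta)L+o(1).$$
As a quadratic form in $\xi$, $|f|^2_\beta$ has bounded trace, and its operator norm tends to zero by (5.23). Its variance therefore tends to zero. Thus $P(m\notin\mathcal U_n(m_0))\to0$.

Project any estimator onto the $L_2$-ball about $m_0$ with squared radius $C_\delta R_n$. On the support of the prior, this does not increase the loss and makes it $O(R_n)$. Hence the minimax risk over $\mathcal U_n(m_0)$ is at least the Bayes risk minus $o(R_n)$.

*The information.* Reveal the innovations outside $\Lambda$, which can only lower the Bayes risk. The likelihood is then (5.2) with $B=\Lambda$. Its score in direction $g$ is $\sum_{t\in\Lambda}D_t^*\dot F_t$, where $\dot F$ is the derivative of $F$ with respect to $m$ in direction $g$. With $\mathbf g=(g(Z_t))_t$,

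$$\dot F=\mathbf g_\Lambda+A_{\Lambda\Lambda^c}(\mathrm{Id}-A_{\Lambda^c\Lambda^c})^{-1}\mathbf g_{\Lambda^c}.$$

Thus $\dot F_t=g(Z_t)$, except at $O(n^{1-1/d})$ boundary sites. At every site, $|\dot F_t|+\sum_s|D_s\dot F_t|\le C\|g\|_{C^1}$. By (3.1) and (5.6), the Fisher information is
$$nI_m(g)+O(n^{1-1/d}\|g\|^2_{C^1}).$$

For $g=\chi_\alpha u_{\alpha\omega k}$, we have $\|g\|_{C^1}^2=O(n^{1/\beta})$, so the error is $o(n)$. By (5.21) and Lemma 3.2(i), $I_m(g)=I_{m_0}(g)+o(1)$. By Lemma 3.2(ii), the maximal informations for $k=1$ and $k=2$ therefore sum to at most
$$2nM^DI_{m_0}(\chi_\alpha e_\omega)+o(n)\le2(1+3\delta)\,n\lambda(z_\alpha,\omega).$$

*The Bayes risk.* For an affine function of a scalar parameter, the van Trees inequality bounds the Bayes risk below by the squared slope, divided by the sum of the mean Fisher information and the information of the prior. Apply it to $\int m\,u_{\alpha\omega k}$ as a function of $\sigma_{\alpha\omega}\xi_{\alpha\omega k}$, given the other coefficients.

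The slopes for $k=1,2$ sum to $2M^D\int\chi_\alpha\ge2(1-\delta)$. By the Cauchy–Schwarz inequality, the two Bayes risks sum to at least

$$\frac{4(1-\delta)^2}{2(1+3\delta)\{n\lambda(z_\alpha,\omega)+\sigma_{\alpha\omega}^{-2}\}}\ \ge\ (1-C\delta)\,\frac{2w_W(\omega)}{n\lambda(z_\alpha,\omega)} .$$

Sum over $\alpha$ and over the pairs $\pm\omega$. By Bessel's inequality and (5.22), the Bayes risk is at least $(1-C\delta)R_n$. Since $\delta$ was arbitrary, the theorem follows. $\square$

**Proof of Theorem 4.2.** We first show that the selection of the filter costs nothing asymptotically. Fix a nonrandom filter $w_0$ from (2.3). Let $u_w$ be $(w-w_0)*\tilde m_1$ divided by its norm, with $0/0=0$. The definition of $\hat w$ gives
$$\|\hat w*\tilde m_1-m\|^2-\|w_0*\tilde m_1-m\|^2\le2\int\big((\hat w-w_0)*\tilde m_1\big)(\tilde m_2-m).$$
Dividing by the sum of the two norms on the left, we obtain

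$$(5.24)\qquad \|\hat m_n-m\|\le\|w_0*\tilde m_1-m\|+2\|\tilde m_2-m-\Delta_2\|+2\max_w\Big|\int u_w\Delta_2\Big|\quad\text{on }\mathcal E_n .$$

The functions $u_w$ are independent of $\Delta_2$. For a fixed unit vector $u$, we have $\int u\Delta_2=\operatorname{av}_2\psi_t(g)$, where $g\in\mathcal S$ solves $I_m(g,f)=\int uf$ for all $f\in\mathcal S$. By Lemma 3.1, $I_m(g)\le C$ and $\|g\|\le C$.

Apply (5.7) with $l=h^{-2}$ and $q=6d+7$. By (5.6) and (5.9), each box sum has variance $O(l^d)$ and $L_q$-norm $O(l^dh^{-d-1})=O(h^{5/2}n^{1/2})$. Since $n^{1/q}\le1/h$, it follows that $\|\int u\Delta_2\|_{L_q}\le Cn_2^{-1/2}$. Consequently,
$$E\max_w\Big|\int u_w\Delta_2\Big|^2\le C(\log n)^{6/q}/n_2=o(n^{-1}\log n).$$

We have $E\Delta_1=0$, and the loss is bounded outside $\mathcal E_n$. Theorem 3.1, (5.20) and (5.24) thus give

$$(5.25)\qquad E_m\|\hat m_n-m\|^2\le(1+o(1))\sum_\omega\big\{(1-w_0)^2|m_\omega|^2+w_0^2\,E|(\Delta_1)_\omega|^2\big\}+o(R_n(m)).$$

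Let $W$ be the minimizer in (4.1) for $m$. Choose $w_0$ with exponent $\beta$ and with the largest grid value not exceeding $W$. The bias part of (5.25) is then at most
$$(1+o(1))\,W^{-2\beta}\sum_{|\omega|>\log\log n}|\omega|^{2\beta}|m_\omega|^2\le(L+o(1))\,W^{-2\beta}.$$
For $m\in\mathcal B$, the last inequality is immediate. For $m\in\mathcal U_n(m_0)$, it holds because the tails of the series $|m_0|_\beta^2$ tend to zero uniformly on the compact set $\mathcal K$.

The element $g$ of the complexified space $\mathcal S$ which represents $f\mapsto f_\omega$ with respect to $I_m$ satisfies $I_m(g)\le v_m^*(\omega)$. By (5.16),
$$E|(\Delta_1)_\omega|^2\le(1+o(1))\,v_m^*(\omega)/n .$$
The frequencies $|\omega|\le\log\log n$ contribute $O((\log\log n)^D/n)=o(R_n(m))$. At all other frequencies, $w_0\le w_W$. By Lemma 3.2(iii), Lemma 3.3 and (5.20), the variance part of (5.25) is therefore at most
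$$\frac1n\sum_\omega w_W^2(\omega)\,v_m(\omega)+o(R_n(m)).$$

Hence the risk is at most $(1+o(1))R_n(m)$. Since $R_n(m)\sim R_n(m_0)$ on $\mathcal U_n(m_0)$, this proves (4.2) and the upper bounds in (4.3). The lower bound in (4.3) follows from Theorem 4.1, because $\mathcal U_n(0)\subset\mathcal B$ for large $n$. $\square$

**Proof of Corollary 4.1.** The first assertion combines the two theorems.

For $m_0=0$, we have $v_{m_0}=c_p/J$. For fixed $m_0\ne0$, all $a_j$ are positive by (5.1). Lemma 3.2(i) then shows that $\Gamma_{m_0}$ is uniformly positive definite on $Q$, and
$$v_{m_0}(\omega)\sim\int_Q\frac{dz}{\omega'\Gamma_{m_0}(z)\omega}\qquad\text{as }|\omega|\to\infty .$$

Let $(\kappa,\Theta)$ be the pair in (i), or the pair in (ii) for $d\ge2$. Passing to an integral in polar coordinates, we find
$$\sum_\omega w_W^2v_{m_0}\sim\Theta W^\kappa\int_0^1(1-x^\beta)^2x^{\kappa-1}dx=\frac{2\beta^2\,\Theta\,W^\kappa}{\kappa(\beta+\kappa)(2\beta+\kappa)} .$$
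Minimization in (4.1) gives $P_n(\kappa,\Theta)$.

For $d=1$ and $m_0\neq0$, use $\int_{\mathbb S}du/(u'\Gamma u)=2\pi/\sqrt{\det\Gamma}$. The sum is then asymptotic to $(2\pi)^{-1}\log W\int_Q(\det\Gamma_{m_0})^{-1/2}$. By (5.19), $W\asymp n^{1/(2\beta)}$. This proves (i) and (ii).

For $m=\theta m_1$, we have $v_m(\omega)\asymp(1+\theta^2|\omega|^2)^{-1}$. The sum in (4.1) is thus of order $\theta^{-2}\log(1+\theta^2W^2)$ if $d=1$, and of order $\min(W^D,\theta^{-2}W^{D-2})$ if $d\ge2$. Minimization gives the stated rates.

As $\theta\to0$, (5.2) and (5.3) give $p_B=\prod p(x_t)+O(\theta)$ and $V_j=\theta\,\partial_{-j}m_1(Z_j)+O(\theta^2)$. The expansion used for (5.17) then yields $\Gamma_m=\theta^2\pi_0\Sigma+O(\theta^3)$ on $Q$. The matrix $\Sigma$ is positive definite by Lemma 3.2(i). Hence $v_m(\omega)\sim c_p/(J+\theta^2\omega'\Sigma\omega)$ uniformly in $\omega$, which completes (iii). $\square$
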